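# Nonparametric circular quantile regression with an estimated origin

Claude

*Autonomous unpublished manuscript*

## Abstract

The known risk expansion for double-kernel estimators of conditional circular quantiles treats the origin as given. We allow it to be estimated, and determine the cost of placing it at the unknown conditional antimode. Suppose that arc probabilities have smoothness $s\le2$ at an interior value of a $d$-dimensional covariate, and that the conditional density has a regular lowest trough. An iterated widest-arc rule then gives quantile risk of order at most $n^{-2s/(2s+d)}+t_n^2$, where $t_n$ is an explicit functional of the trough, unknown to the rule. A two-point lower bound matches this order at each bounded density with a regular trough.

For one covariate, a twice differentiable distribution function and a quadratic trough of height at most $\bar\varepsilon$, the minimax risk has order $n^{-4/5}+\bar\varepsilon^{30/13}n^{-4/13}$. If $\bar\varepsilon=o(n^{-16/75})$ and the second derivatives are equicontinuous, the fixed-origin expansion holds with its constants unchanged.

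*Key words:* Antimode, Circular Quantile, Cut Point, Local Minimax Risk, Widest Arc

*MSC:* 62G08, 62G20, 62H11

## 1. Introduction

A quantile of a random angle is the point reached once a given amount of probability has been swept out from an origin. Unless the origin is supplied by the application, it has to be read off the distribution. It is then one more quantity to estimate, and its error passes into every quantile.

Di Marzio et al. (2016) introduced kernel estimators of conditional circular quantiles. Their Theorems 3 and 4 expand the risk of the double-kernel estimators for a fixed origin, and give order $n^{-4/5}$ under optimal smoothing. They name the antimode, where the density is smallest, as a sensible origin, but note that it is generally unknown. They also advise that the origin should depend on the covariate. Their theorems do not cover an origin chosen from the data.

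Estimated reference directions have been studied without covariates. Ley et al. (2014) order directional data from an estimated median, and Klar (2026) cuts the circle opposite the sample mean to define expectiles. Klar et al. (2024) select the origin of a distribution function by an integrated risk criterion. Hotz and Huckemann (2015) show how the density at the cut governs the intrinsic mean.

The antimode is closer in nature to a mode. For a mode of order $\gamma$ on the line, Arias-Castro et al. (2022) prove that recursive refinement of a histogram attains the minimax rate $n^{-1/(2\gamma+1)}$ without knowledge of $\gamma$. Ohn (2026) gives minimax rates for conditional highest-density sets, at a fixed coverage and a density level bounded away from zero. We know of no risk bound for conditional quantiles measured from an estimated antimode.

In this paper we remove the requirement of a known origin from the local linear result, Theorem 4 of Di Marzio et al. (2016). At rate-optimal smoothing, and with compactly supported covariate kernels, we extend its expansion to any consistent estimator of the origin. We then estimate the antimode, and show that the resulting extra term has the smallest possible order, density by density, among regular troughs. For a quadratic trough this yields a sharp threshold. The rate $n^{-4/5}$ is attainable if and only if the height of the trough is $O(n^{-16/75})$, and at a fixed positive height the minimax risk has order $n^{-4/13}$.

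Several ideas are borrowed. Our rule reverses the iterated shortest intervals of Robertson and Cryer (1974); maximal spacings were used to estimate the minimum of a density by Swanepoel (1999). Refinement within a margin around the previous estimate follows Arias-Castro et al. (2022). The reduced variance in low-density regions is exploited by Patschkowski and Rohde (2016), and the two-point benchmark at an individual function is in the spirit of Cai and Low (2015).

Section 2 defines the distribution function estimator, and Section 3 gives the risk expansion for an estimated origin. Section 4 treats the antimode, and Section 5 contains the lower bounds. Examples follow in Section 6, and limitations are discussed in Section 7.

## 2. Conditional distribution function from an arbitrary origin

Let $(U_1,\Theta_1),\dots,(U_n,\Theta_n)$ be independent copies of $(U,\Theta)$. Here $\Theta$ lies on the unit circle $\mathbb T$, and $U$ lies in a product of $d$ intervals or circles. We fix an interior point $u$ and use euclidean coordinates around it. The density $g$ of $U$ is fixed, and is continuous and positive at $u$.

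Let $P_v$ be the law of $\Theta$ given $U=v$, assumed absolutely continuous. We write $P=P_u$, and $f$ for its density. Arcs run counterclockwise, $|A|$ is the length of an arc, and $|\theta-\theta'|$ is arc distance.

Fix $s\in(0,2]$ and $L,h_*>0$. We assume that for every arc $A$ there is $\ell_A\in\mathbb R^d$ such that

$$
|P_v(A)-P(A)-\ell_A^\top(v-u)|\le L|v-u|^s,\qquad |v-u|\le h_*. \tag{1}
$$

For $s=2$ this holds when the conditional distribution function has bounded second derivatives in the covariate. Set

$$
a=2+d/s,\qquad r_n=n^{-1/a}=n^{-s/(2s+d)}.
$$

Let $Q$ be a bounded, even probability density on $\mathbb R^d$ that vanishes outside the unit ball. With $x_i=(U_i-u)/h$, the local linear weights are

$$
w_i(h)=\frac{Q(x_i)}{nh^d}\,e_1^\top M_h^{-1}\binom1{x_i},\qquad 
M_h=\frac1{nh^d}\sum_{i=1}^nQ(x_i)\binom1{x_i}\binom1{x_i}^{\!\top}.
$$

If $M_h$ is singular or a weight is negative, we use $w_i=1/n$ instead. For the bandwidths used below, this has exponentially small probability.

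Let $\hat P_h$ put mass $w_i(h)$ at $\Theta_i$. Let $\hat P_{\lambda,\kappa}$ be the convolution of $\hat P_\lambda$ with the von Mises kernel of concentration $\kappa$, where $\kappa=\infty$ means no convolution. Throughout, $\lambda\asymp n^{-1/(2s+d)}$.

For an origin $c$ and an estimated origin $\hat c$, define

$$
F_c(\theta\mid v)=P_v([c,\theta]),\qquad \hat F(\theta\mid u)=\hat P_{\lambda,\kappa}((\hat c,\theta]).
$$

The origin $c$ is held fixed as $v$ varies. Errors in the origin are best measured in probability, so we let $D(\theta,\theta')$ be the smaller of the $P$-probabilities of the two arcs joining $\theta$ and $\theta'$. If $\|x\|$ denotes distance to the nearest integer and $H=F_c(\cdot\mid u)$, then

$$
D(\theta,\theta')=\|H(\theta)-H(\theta')\|.
$$

In particular, $D$ satisfies the triangle inequality.

## 3. Double-kernel quantiles from an estimated origin

Fix $\alpha\in(0,1)$, and let $q$ solve $F_c(q\mid u)=\alpha$. The estimator $\hat q$ is the first point after $\hat c$ at which $\hat F(\cdot\mid u)\ge\alpha$. As in Di Marzio et al. (2016), accuracy is measured by

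$$
\mathcal L[\hat q]=E[2\{1-\cos(\hat q-q)\}].
$$

For $d=1$, put $\mu_2(Q)=\int x^2Q(x)\,dx$ and $R(Q)=\int Q^2$. Writing $F_c^{(0,2)}$ for the second derivative in the covariate, define

$$
\mathcal A_n=\left\{\frac{\lambda^2\mu_2(Q)F_c^{(0,2)}(q\mid u)}{2f(q)}+\frac{f'(q)-f'(c)}{2\kappa f(q)}\right\}^2+\frac{\alpha(1-\alpha)R(Q)}{n\lambda g(u)f^2(q)}.
$$

**Theorem 1.** *Let $d=1$ and $s=2$. Allow the conditional laws and the non-random origin $c$ to depend on $n$, and suppose that*

*i) $f'$ on $\mathbb T$, and $F_c^{(0,2)}$ on $\mathbb T\times[u-h_*,u+h_*]$, exist and are bounded and equicontinuous uniformly in $n$, and $\liminf f(q)>0$;*

*ii) $\lambda\asymp n^{-1/5}$ and $\kappa^{-1}=O(n^{-2/5})$;*

*iii) $\hat c$ is any function of the sample with $|\hat c-c|\to0$ in probability.*

*Then, with $\delta_n=\{E\,D(\hat c,c)^4\}^{1/4}$,*

$$
\mathcal L[\hat q]=\mathcal A_n+O(\delta_n^2+r_n\delta_n)+o(r_n^2). \tag{2}
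$$

*Proof.* Given in the Appendix. □

**Remark 1.** For $\hat c=c=-\pi$ and a linear covariate, (2) is Theorem 4 of Di Marzio et al. (2016) at rate-optimal smoothing. The variance correction of relative order $\kappa^{-1/2}$ displayed there is absorbed, at this smoothing, by the remainder of either statement. For a circular covariate we use a kernel supported on a shrinking arc in place of their circular kernels. No sample splitting is needed, and the proof does not rely on their result.

## 4. Cutting the circle at the antimode

### 4.1. Regular troughs

Let $\varepsilon=\operatorname{ess\,inf}f$, and for $0<\tau<1$ set

$$
y(\tau)=\inf\{y:P(f\le y)\ge\tau\},\qquad \eta(\tau)=1-\frac{\varepsilon}{y(\tau)}.
$$

Thus $\eta(\tau)$ is the relative rise of the density across its lowest $\tau$ of probability. Both functions are nondecreasing. Since $P(f\le y)\le2\pi y$, we have

$$
y(\tau)\ge\tau/(2\pi). \tag{3}
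$$

We say that $f$ has a *$(\tau_0,\vartheta)$-regular trough* at $c$ if there are nested closed arcs $S_\tau\ni c$, $0<\tau\le\tau_0$, such that $P(S_\tau)=\tau$, $y(\tau)>\varepsilon$, and

a) $f\le y(\tau)$ almost everywhere on $S_\tau$, and $f\ge y(\tau)$ almost everywhere outside it;

b) $\int_{S_\tau}\{y(\tau)-f\}\ge\vartheta\,|S_\tau|\,\{y(\tau)-\varepsilon\}$.

Condition a) says that the lowest level sets are arcs. Condition b) says that the trough occupies a fraction $\vartheta$ of its bounding rectangle. A convex trough of a continuous density contains a triangle of half that area, so it satisfies b) with $\vartheta=1/2$. The density may be asymmetric, discontinuous or multimodal, and it may vanish on an arc.

The conditions identify $c$ up to $D$-distance zero. Indeed, two admissible choices of $S_\tau$ both contain almost all of $\{f<y(\tau)\}$, which has positive length. Hence they intersect for every $\tau$.

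From now on fix $0<\tau_0\le\min(\alpha,1-\alpha)/6$ and $\vartheta\in(0,1)$. Let $\mathcal P$ be the class of models that satisfy (1) and whose density $f$ has a $(\tau_0,\vartheta)$-regular trough. The origin $c$ is the location of that trough. The cost of not knowing it will be

$$
t_n=t_n(f)=\sup\{\tau\in(0,\tau_0]:\ n\tau^{a-1}\eta(\tau)^a\le1\}. \tag{4}
$$

### 4.2. Iterated widest arcs

Let $\tau_j=2^{-j}\tau_0$, and let $J$ be the last index with $\tau_J\ge r_n/\log n$. At level $j$ we use the covariate bandwidth

$$
h_j=(\tau_j/n)^{1/(2s+d)}.
$$

For $j=0,\dots,J$, proceed as follows.

1. Let $W_0=\mathbb T$. For $j\ge1$, let $W_j$ consist of the points joined to $\hat c_{j-1}$ by a closed arc of $\hat P_{h_j}$-mass at most $6\tau_j$.
2. Let $\hat A_j$ be a longest open arc in $W_j$ with $\hat P_{h_j}(\hat A_j)\le\tau_j$, and let $\hat c_j$ be its midpoint. If $W_j$ is empty, keep $\hat c_j=\hat c_{j-1}$.

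The estimated origin is $\hat c=\hat c_J$. Only arcs with observed endpoints need to be compared. Breaking ties by the indices of these endpoints makes the rule rotation equivariant. It uses $s$ and $\tau_0$, but neither $\varepsilon$, $\vartheta$ nor the shape of the trough.

**Theorem 2.** *There are constants $C$ and $n_0$ such that, for $n\ge n_0$ and every model in $\mathcal P$,*

$$
\{E\,D(\hat c,c)^4\}^{1/4}\le C\,(t_n+r_n/\log n). \tag{5}
$$

*Moreover, with $\kappa=\infty$,*

$$
\mathcal L[\hat q]+E\sup_\theta\|\hat F(\theta\mid u)-F_c(\theta\mid u)\|^2\le C\,(r_n^2+t_n^2). \tag{6}
$$

*Proof.* Given in the Appendix. □

No smoothness in the angle is assumed here. When it is available, we also recover the leading constants.

**Corollary 1.** *Let $d=1$ and $s=2$. Consider a sequence of models in $\mathcal P$ for which i) and ii) of Theorem 1 hold, $t_n\to0$, and $\sup_n|S_\tau|\to0$ as $\tau\to0$. Then*

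$$
\mathcal L[\hat q]=\mathcal A_n+O(t_n^2+r_nt_n)+o(r_n^2).
$$

*In particular, $\mathcal L[\hat q]/\mathcal A_n\to1$ whenever $t_n=o(n^{-2/5})$.*

*Proof.* Given in the Appendix. □

**Remark 2.** The arc $S_\tau$ is the complement of a shortest predictive arc of coverage $1-\tau$. Our rule can therefore be read as the minimum width criterion of Di Marzio et al. (2016), applied repeatedly with coverage increasing to one. The bandwidth shrinks along the way because the probability of a light arc is estimated with small variance.

## 5. Optimality

### 5.1. A lower bound at each density

The next result shows that the order in (6) is dictated by the individual density, and not only by the worst member of a class.

**Theorem 3.** *Let $f\le M$ have a $(2\tau_0,\vartheta)$-regular trough. Let model 0 be the one in which $\Theta$ has density $f$ and is independent of $U$. For each $n\ge n_0$ there is a model 1 in $\mathcal P$, whose density $f_1$ at $u$ satisfies $t_n(f_1)\le t_n(f)$, such that*

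$$
\inf_T\max_{k=0,1}\mathcal L_k[T]\ge C^{-1}\{r_n^2+t_n(f)^2\}.
$$

*Here $T$ ranges over all estimators, and $\mathcal L_k$ is the risk under model $k$ for the quantile measured from the antimode of that model. The constants depend on $f$ only through $M$.*

*Proof.* Given in the Appendix. □

Theorems 2 and 3 show that, for each such $f$, the minimax risk over the models in $\mathcal P$ with $t_n\le t_n(f)$ has exact order $r_n^2+t_n(f)^2$. A single estimator attains this order for all these $f$, with no logarithmic loss.

### 5.2. Power-law troughs

For $\gamma,b_0>0$, let $\mathcal P_\gamma(\bar\varepsilon)$ consist of the models in $\mathcal P$ with $\varepsilon\le\bar\varepsilon$ and

$$
f(\theta)\ge\varepsilon+b_0|\theta-c|^\gamma\quad\text{almost everywhere}.
$$

**Theorem 4.** *Let $\vartheta\le\gamma/(\gamma+1)$, and let $b_0$ be small enough, depending only on $\gamma$. Then, uniformly in $0\le\bar\varepsilon\le1/(4\pi)$,*

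$$
\inf_T\sup_{\mathcal P_\gamma(\bar\varepsilon)}\mathcal L[T]\asymp r_n^2+\varphi_n^2,\qquad
\varphi_n=\left(\frac{\bar\varepsilon^{\,a(\gamma+1)}}{n}\right)^{1/\{a(\gamma+1)-1\}},
$$

*and the estimator of Theorem 2 attains this order. For $d=1$ and $s=\gamma=2$ the order is*

$$
n^{-4/5}+\bar\varepsilon^{30/13}n^{-4/13}. \tag{7}
$$

*If also $\vartheta\le1/2$, then (7) remains the minimax order when $F_c$ is further required to have continuous second-order partial derivatives, bounded by a sufficiently large fixed constant.*

*Proof.* Given in the Appendix. □

The known-origin rate is thus attainable if and only if

$$
\bar\varepsilon=O\big(n^{-(a\gamma-1)/\{a^2(\gamma+1)\}}\big).
$$

In (7) this threshold is $n^{-16/75}$. The last assertion of the theorem shows that the differentiability assumed by Di Marzio et al. (2016) does not move it.

Below the threshold even the constants are unaffected. Consider models in $\mathcal P_2(\bar\varepsilon)$ that satisfy i) and ii) of Theorem 1, with $\bar\varepsilon=o(n^{-16/75})$. The proof of Theorem 4 gives $t_n=o(r_n)$, and the quadratic lower bound on $f$ gives $|S_\tau|\le C\tau^{1/3}$. Corollary 1 then yields $\mathcal L[\hat q]\sim\mathcal A_n$.

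## 6. Examples

We take $d=1$ and $s=2$, so that $r_n=n^{-2/5}$.

*Smooth positive densities.* Let $f$ be a fixed, twice continuously differentiable density with a unique minimizer $c$, where $f(c)>0$ and $f''(c)>0$. This covers the non-uniform von Mises, wrapped normal and wrapped Cauchy laws. The trough is convex near $c$, hence regular for small $\tau_0$, and $\eta(\tau)\asymp\tau^2$. Therefore $t_n\asymp n^{-2/13}$, and the origin eventually dominates the risk.

*Data confined to an arc.* Suppose that a) holds and that $f$ vanishes on an arc of length $l$. Then b) holds with $\vartheta=l/(2\pi)$, and $\eta\equiv1$. For large $n$ we get $t_n=n^{-2/3}$, so the risk is $O(n^{-4/5})$.

*Concentrated densities.* By (3), $\eta(\tau)\ge1/2$ for $\tau\ge4\pi\varepsilon$. Hence

$$
t_n\le\max\{4\pi\varepsilon,\ (2^{5/2}/n)^{2/3}\}.
$$

The simulations of Di Marzio et al. (2016) use a von Mises response with concentration 10, for which $\varepsilon\approx2.6\times10^{-9}$. This gives $t_n\le r_n$ for $10^2\le n\le10^{18}$, although $t_n$ is asymptotically the larger term. This is why we allow the height of the trough to vary with $n$.

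## 7. Discussion

An error in the origin matters only through the probability that it displaces. A low trough helps in two ways: little probability lies near the cut, and that probability is estimated with small variance. The quantity $t_n$ combines both effects.

Our results concern an interior covariate value and a known smoothness $s\le2$. Both restrictions enter the variance bound (9) below. We determine the order of the origin term, but not its constant. The lower bounds do not exclude a smaller origin term over classes with more smoothness in the angle than Theorem 4 imposes. Theorem 1 applies to other origins, such as the point opposite the mode, but we have not determined the best $\delta_n$ for them.

## Appendix

Throughout, $n$ is large. The letters $C$ and $\zeta$ denote positive constants that depend only on the fixed quantities in the statement being proved. We write $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

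For a non-random arc $N$, or for $N=\mathbb T$, define

$$
Y_h(N)=\sup_{A\subset N}\Big|\sum_iw_i(h)\{\mathbf 1_{\{\Theta_i\in A\}}-P_{U_i}(A)\}\Big|,\qquad 
Z_h(N)=\sup_{A\subset N}|\hat P_h(A)-P(A)|,
$$

where the suprema are over arcs.

**Lemma 1.** *There is an event $\mathcal E$, depending only on the covariates, with $\Pr(\mathcal E^c)\le e^{-n^\zeta}$, on which the following holds for all $h\in\{\lambda,h_0,\dots,h_J\}$. The weights are the local linear ones, $0\le w_i\le C/(nh^d)$, and $Z_h(N)\le Y_h(N)+Lh^s$. Moreover, for $x>0$,*

$$
\Pr\left(Y_h(N)>x\left[\Big\{\frac{P(N)+h^s}{nh^d}\Big\}^{1/2}+\frac1{nh^d}\right]\ \Big|\ U_1,\dots,U_n\right)\le Ce^{-x/C}. \tag{8}
$$

*Proof.* There are $O(\log n)$ bandwidths. They tend to zero uniformly, and $nh^d\ge1/(r_n\log n)$ for each of them. Also

$$
EM_h\to g(u)\operatorname{diag}\Big(1,\int xx^\top Q(x)\,dx\Big).
$$

By Bernstein's inequality, an entry of $M_h$ deviates from its mean by more than a small fixed amount with probability at most $2e^{-nh^d/C}$. Let $\mathcal E$ be the event that no such deviation occurs. On $\mathcal E$, the factor $e_1^\top M_h^{-1}(1,x^\top)^\top$ lies between $1/\{2g(u)\}$ and $2/g(u)$ for $|x|\le1$. This bounds the weights. Since $\sum w_i=1$ and $\sum w_ix_i=0$, the bias bound follows from (1).

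Apply (1) at $v$ and at $2u-v$, add, and use $P_{2u-v}(N)\ge0$. This gives

$$
P_v(N)\le p:=2P(N)+2Lh^s,\qquad |v-u|\le h. \tag{9}
$$

Now condition on the covariates and order $N$ linearly. The variable $Y_h(N)$ is at most twice the corresponding supremum over initial segments of $N$. For $N=\mathbb T$ this uses the fact that the centred sum over the whole circle is zero.

Let $\varsigma_i$ be independent random signs. Symmetrization replaces the centred sums by twice the sums $\sum_i\varsigma_iw_i\mathbf 1_{\{\Theta_i\in A\}}$ in the expectation of any convex increasing function of the supremum (van der Vaart and Wellner, 1996, Section 2.3). Given the responses, the sums over initial segments are partial sums of

$$
T=\sum_i\varsigma_iw_i\mathbf 1_{\{\Theta_i\in N\}}.
$$

By Lévy's inequality, the tail of their maximum modulus is at most twice that of $|T|$. Put $\bar w=\max_i w_i$. For $0<t\le1/(4\bar w)$,

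$$
Ee^{tY_h(N)}\le4Ee^{4tT}=4\prod_i\big[1+P_{U_i}(N)\{\cosh(4tw_i)-1\}\big]\le4e^{16t^2p\bar w}.
$$

The last step uses $\cosh x-1\le x^2$ for $|x|\le1$, and $\sum w_i^2\le\bar w$. Take $1/t=4\max\{\bar w,(p\bar w)^{1/2}\}$ and apply Markov's inequality. □

In particular, $\|Z_\lambda(\mathbb T)\|_4\le Cr_n$.

**Lemma 2.** *Let $Z=\sup_A|\hat P_{\lambda,\kappa}(A)-P(A)|$. Both $D(\hat q,q)$ and $\sup_\theta\|\hat F(\theta\mid u)-F_c(\theta\mid u)\|$ are at most $D(\hat c,c)+Z$.*

*Proof.* Modulo one, $P((\hat c,\theta])=H(\theta)-H(\hat c)$, and $\|H(\hat c)\|=D(\hat c,c)$. This gives the second bound. By the definition of $\hat q$,

$$
\hat P_{\lambda,\kappa}((\hat c,\hat q))\le\alpha\le\hat P_{\lambda,\kappa}((\hat c,\hat q]). \tag{10}
$$

Hence $|P((\hat c,\hat q])-\alpha|\le Z$, which gives the first. □

*Proof of Theorem 1.* Assumption i) implies (1), and it implies that $f$ is bounded. Put $G=\hat P_\lambda-P$ and $G_\kappa=\hat P_{\lambda,\kappa}-P$.

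Let $V\in[-\pi,\pi]$ be an independent von Mises variable of concentration $\kappa$. It is symmetric, $\kappa EV^2\to1$, and $\kappa E(V^2;|V|>\rho)\to0$ for every $\rho>0$. Taylor's formula therefore gives, uniformly over arcs $A$ from $\theta$ to $\theta'$,

$$
G_\kappa(A)=E_VG(A-V)+\frac{f'(\theta')-f'(\theta)}{2\kappa}+o(r_n). \tag{11}
$$

For $\kappa=\infty$ this holds with $V=0$. Consequently $\|Z\|_4=O(r_n)$.

The density is bounded below on a neighbourhood of $q$ of fixed size, so $|\theta-q|\le CD(\theta,q)$ for all $\theta$. Lemma 2 now gives

$$
\|\hat q-q\|_4\le C(r_n+\delta_n). \tag{12}
$$

Since $\mathcal A_n=O(r_n^2)$, this proves (2) for those $n$ with $\delta_n>r_n$. We may therefore assume that $\delta_n\le r_n$.

Choose $\rho_n\to0$ so slowly that $\Pr(|V|>\rho_n)\to0$ and that the event

$$
\mathcal B=\{|\hat c-c|\le\rho_n,\ |\hat q-q|\le\rho_n\}
$$

has probability tending to one. Let $\Omega$ be the supremum of $|G(A)|$ over arcs lying within $2\rho_n$ of $c$, or within $2\rho_n$ of $q$.

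These two neighbourhoods have probability $O(\rho_n)$. By (8), the centred part of $\Omega$ is $o(r_n)$ in $L^2$. By equicontinuity, $\partial_v^2P_v(A)=o(1)$ uniformly over such arcs, so the bias part is $o(\lambda^2)$. Thus $\|\Omega\|_2=o(r_n)$.

Put $A_0=[c,q]$ and $\beta=\{f'(q)-f'(c)\}/(2\kappa)$. Let $\hat A$ be either arc in (10). On $\mathcal B$, and for $|V|\le\rho_n$, the arcs $\hat A-V$ and $A_0$ differ by one short arc near $c$ and one near $q$. Hence (11) yields

$$
|G_\kappa(\hat A)-G(A_0)-\beta|\le2\Omega+2\Pr(|V|>\rho_n)Z_\lambda(\mathbb T)+o(r_n).
$$

The right side is $o(r_n)$ in $L^2$.

By (10), $\alpha-P(\hat A)$ lies between the two values of $G_\kappa(\hat A)$. On $\mathcal B$ we also have

$$
P(\hat A)=\alpha+\int_q^{\hat q}f-\int_c^{\hat c}f,
$$

where the signed integrals run along the short arcs. Since $f'$ is bounded, (12) allows us to replace the first integral by $f(q)(\hat q-q)$. Therefore, on $\mathcal B$,

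$$
f(q)(\hat q-q)=-G(A_0)-\beta+\int_c^{\hat c}f+R_n,\qquad\|R_n\mathbf 1_{\mathcal B}\|_2=o(r_n).
$$

The last integral has modulus $D(\hat c,c)$. The variables $\hat q-q$ and $G(A_0)+\beta$ are $O(r_n)$ in $L^4$, so by Cauchy–Schwarz their contributions on $\mathcal B^c$ are $o(r_n)$ in $L^2$. It follows that

$$
f(q)\|\hat q-q\|_2=\|G(A_0)+\beta\|_2+O(\delta_n)+o(r_n). \tag{13}
$$

Write $p_i=F_c(q\mid U_i)$. Given the covariates, on $\mathcal E$, the mean and variance of $G(A_0)$ are

$$
\frac{\lambda^2}2\sum_iw_ix_i^2\,F_c^{(0,2)}(q\mid u)+o(\lambda^2)
\qquad\text{and}\qquad\sum_iw_i^2p_i(1-p_i).
$$

Here $p_i\to\alpha$ uniformly over the indices with $w_i>0$. Moreover, $w_i=Q(x_i)\{1+o_P(1)\}/\{n\lambda g(u)\}$ uniformly in $i$. Thus, in probability,

$$
\sum_i w_ix_i^2\to\mu_2(Q),\qquad n\lambda\sum_i w_i^2\to R(Q)/g(u).
$$

Both quantities are bounded on $\mathcal E$. Hence $E\{G(A_0)+\beta\}^2=f^2(q)\mathcal A_n+o(r_n^2)$. Square (13), and use $2(1-\cos x)=x^2+O(x^4)$ together with (12). □

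*Proof of Theorem 2.* Put $\sigma_j=h_j^s=(\tau_j/n)^{1/a}$. Then $nh_j^d=\tau_j/\sigma_j^2$, and

$$
\tau_j/\sigma_j=(n\tau_j^{a-1})^{1/a}\ge n^\zeta,\qquad j\le J.
$$

Suppose that $P(N)\le22\tau_j$, or that $j=0$ and $N=\mathbb T$. Lemma 1 then gives

$$
\Pr\{Z_{h_j}(N)>x\sigma_j,\ \mathcal E\}\le Ce^{-x/C},\qquad x>0. \tag{14}
$$

*Step 1: the estimate moves little.* Let $\mathcal G$ be the event that $\mathcal E$ holds and that

$$
|\hat P_{h_j}(A)-P(A)|\le\tau_j\quad\text{for all }j\le J\text{ and all arcs with }P(A)\le8\tau_j.
$$

Every such arc lies in one of $O(1/\tau_j)$ non-random arcs of probability $10\tau_j$, namely the inverse images under $H$ of intervals starting at multiples of $\tau_j$. By (14) and a union bound, $\Pr(\mathcal G^c)\le e^{-n^\zeta}$, with a smaller $\zeta$.

On $\mathcal G$, an arc of estimated mass at most $6\tau_j$ has probability at most $7\tau_j$. Otherwise it would contain an arc with probability in $(7\tau_j,8\tau_j]$, whose estimated mass exceeds $6\tau_j$. Hence, for $j\ge1$,

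$$
W_j\subset\{\theta:D(\theta,\hat c_{j-1})\le7\tau_j\},\qquad D(\hat c_j,\hat c_{j-1})\le7\tau_j. \tag{15}
$$

*Step 2: small local errors keep it in the trough.* Let $N_0=\mathbb T$, and let $N_j=\{\theta:D(\theta,c)\le11\tau_j\}$ for $j\ge1$. Define

$$
z_j=\tfrac14\vartheta\tau_j\,\eta(\tau_j/2)\in(0,\tau_j/4].
$$

Call level $j$ *good* if $Z_{h_j}(N_j)\le z_j$. We claim that on $\mathcal G$, if levels $0,\dots,j$ are good, then

$$
D(\hat c_j,c)\le2\tau_j. \tag{16}
$$

We argue by induction. Put $\tau'=\tau_j-z_j\ge3\tau_j/4$. We first check that

$$
S_{\tau'}\subset W_j\subset N_j.
$$

For $j=0$ this is trivial. For $j\ge1$, the induction hypothesis gives $D(\hat c_{j-1},c)\le4\tau_j$, so the second inclusion follows from (15). Each point of $S_{\tau'}$ is joined to $\hat c_{j-1}$ by a closed arc of probability at most $5\tau_j$. That arc has estimated mass at most $6\tau_j$, which gives the first inclusion.

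Since level $j$ is good, the interior of $S_{\tau'}$ has estimated mass at most $\tau'+z_j=\tau_j$. It is therefore a candidate for $\hat A_j$, and so

$$
|\hat A_j|\ge|S_{\tau'}|,\qquad P(\hat A_j)\le\tau_j+z_j.
$$

Suppose that $\hat A_j$ and $S_{\tau'}$ were disjoint. Conditions a) and b), together with $y(\tau')|S_{\tau'}|\ge\tau'$, would give

$$
\begin{aligned}
P(\hat A_j)&\ge y(\tau')|S_{\tau'}|=\tau'+\int_{S_{\tau'}}\{y(\tau')-f\}\\
&\ge\tau'+\vartheta\tau'\eta(\tau')\ge\tau'+3z_j=\tau_j+2z_j,
\end{aligned}
$$

a contradiction. The two arcs thus meet, and $D(\hat c_j,c)\le P(\hat A_j)+\tau'\le2\tau_j$. This proves (16).

*Step 3: summing over the first bad level.* On $\mathcal G$, if every level is good, then $D(\hat c,c)\le2\tau_J$. If the first bad level is $j\ge1$, then (15) and (16) give

$$
D(\hat c,c)\le4\tau_j+7\sum_{i\ge j}\tau_i\le18\tau_j.
$$

If it is $j=0$, we use $D\le1/2\le C\tau_0$. Hence, by (14),

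$$
E\,D(\hat c,c)^4\le C\tau_J^4+C\sum_{j\le J}\tau_j^4e^{-z_j/(C\sigma_j)}+e^{-n^\zeta}.
$$

The terms with $\tau_j\le2t_n$ contribute at most $Ct_n^4$.

Suppose that $\tau_j>2t_n$. For $t_n<t<\tau_j/2$, definition (4) and monotonicity give $\eta(\tau_j/2)\ge\eta(t)>(nt^{a-1})^{-1/a}$. Letting $t\downarrow t_n$, and recalling that $a>2$, we obtain

$$
\frac{z_j}{\sigma_j}\ge\frac\vartheta4\Big(\frac{\tau_j}{t_n}\Big)^{1-1/a}\ge\frac\vartheta4\Big(\frac{\tau_j}{t_n}\Big)^{1/2}.
$$

These terms also sum to at most $Ct_n^4$. Since $\tau_J<2r_n/\log n$, we have proved (5).

*Step 4: the quantile.* We have $D(q,c)\ge6\tau_0$. Points with $D(\theta,q)<\tau_0$ therefore lie outside $S_{\tau_0}$, where $f\ge\tau_0/(2\pi)$ almost everywhere by (3). It follows that

$$
|\theta-q|\le(2\pi/\tau_0)\,D(\theta,q)
$$

when $D(\theta,q)<\tau_0$, and the inequality is trivial otherwise. Lemma 2, the bound $\|Z_\lambda(\mathbb T)\|_4\le Cr_n$ and (5) now give (6). □

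*Proof of Corollary 1.* By a) and (3),

$$
D(\theta,c)\ge(|\theta-c|-|S_\tau|)\,\tau/(2\pi)\qquad\text{for every }\tau\le\tau_0.
$$

Thus (5) implies iii) of Theorem 1. Substitute (5) into (2), and note that $\mathcal A_n\asymp r_n^2$. □

*Proof of Theorem 3.* We first reduce the problem to the choice of one density. Let $f_1$ have a $(\tau_0,\vartheta)$-regular trough, and let $q_1$ be its quantile measured from that trough. Suppose that

$$
\sup_A\Big|\int_A(f_1-f)\Big|\le\Delta,\qquad\int\frac{(f_1-f)^2}{f}\le X,\qquad n\Delta^{a-2}X\le C, \tag{17}
$$

where $\Delta\to0$. Put $\chi(x)=(1-|x|^2)_+^3$ and $h=(3\Delta/L)^{1/s}$. Give model 1 the conditional densities

$$
f+\chi\{(v-u)/h\}(f_1-f). \tag{18}
$$

Since $1-\chi(x)\le3|x|^s$, condition (1) holds with $\ell_A=0$.

Bounding Kullback–Leibler divergence by chi-squared divergence, we find that the two sample laws have divergence $K\le Cnh^dX\le C$. Every test between them has an error probability of at least $e^{-K}/4$ (Tsybakov, 2009, Theorem 2.2). The loss is the squared chord distance, and the chord from $q$ to $q_1$ has length at least $2D(q,q_1)/(\pi M)$. Hence

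$$
\inf_T\max_k\mathcal L_k[T]\ge C^{-1}D(q,q_1)^2, \tag{19}
$$

where $D$, and $H$ below, refer to $f$. We use the first of the following two constructions if $t_n\ge r_n$, and the second otherwise.

*First construction.* Put $\tau=t_n/2$, $S=S_\tau$ and $\eta=\eta(\tau)$. By (4) and monotonicity, $n\tau^{a-1}\eta^a\le1$. Hence $\tau\eta\le r_n$ and, because $t_n\ge r_n$, also $\eta\le2r_n^{1/a}\le1/2$. It follows that

$$
0<\varepsilon<y(\tau)\le2\varepsilon,\qquad|S|\le\tau/\varepsilon.
$$

Let $S$ run from $c_+$ to $c_-$. Obtain $f_+$ and $f_-$ by replacing $f$ on $S$ with its nondecreasing and nonincreasing rearrangements. These densities have the same distribution of values as $f$. They therefore have the same $\varepsilon$, $y$ and $t_n$.

We check that $f_+$ has a regular trough at $c_+$. For $\tau'>\tau$, keep the arcs $S_{\tau'}$. For $\tau'\le\tau$, take the initial segment of $S$ with $f_+$-probability $\tau'$. Up to null sets, $\{f_+<y(\tau')\}$ and $S\cap\{f_+\le y(\tau')\}$ are initial segments of $S$, with probabilities at most $\tau'$ and at least $\tau'$ respectively. This gives a).

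Under a), the integral in b) equals $\int\{y(\tau')-f\}_+$, and

$$
y(\tau')|S_{\tau'}|=\tau'+\int\{y(\tau')-f\}_+.
$$

Both sides of b) are therefore invariant under rearrangement. By symmetry, $f_-$ has a regular trough at $c_-$.

On $S$ we have $|f_\pm-f|\le y(\tau)-\varepsilon\le2\eta\varepsilon$. Thus (17) holds with $\Delta=2\eta\tau$ and $X=4\eta^2\tau$.

Let $x=P([c_+,c])\in[0,\tau]$. The quantiles $q_\pm$ of $f_\pm$ lie outside $S$ and satisfy

$$
H(q_+)=\alpha-x,\qquad H(q_-)=\alpha+\tau-x.
$$

One of them is at $D$-distance at least $\tau/2=t_n/4$ from $q$. Take the corresponding density as $f_1$ and apply (19).

*Second construction.* The arc $I=\{\alpha/2<H<3\alpha/4\}$ is disjoint from $S_{2\tau_0}$. Its length is at least $\alpha/(4M)$, and $f\ge\tau_0/\pi$ almost everywhere on it. Choose a smooth density $m$ supported in $I$, with $m$ and $m'$ bounded by $C$. Set

$$
f_1=(1-r_n)f+r_nm.
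$$

Then (17) holds with $\Delta=r_n$ and $X=Cr_n^2$.

We have $f_1=(1-r_n)f$ on $S_{2\tau_0}$, and $f_1\ge(1-r_n)f$ elsewhere. The minimum of $f_1$ is thus $(1-r_n)\varepsilon$. For $\tau\le2\tau_0$, the arc $S_\tau$ has $f_1$-probability $(1-r_n)\tau$ and corresponds to the level $(1-r_n)y(\tau)$. Hence $f_1$ has a $(\tau_0,\vartheta)$-regular trough at $c$.

Its relative rise at $\tau$ is $\eta\{\tau/(1-r_n)\}\ge\eta(\tau)$, so $t_n(f_1)\le t_n(f)$. Finally, $H(q_1)=(\alpha-r_n)/(1-r_n)$, which gives $D(q,q_1)\ge(1-\alpha)r_n$. Apply (19). □

*Proof of Theorem 4.* For the upper bound, take a model in $\mathcal P_\gamma(\bar\varepsilon)$. The arc $S_\tau$ contains $c$ and has length at least $\tau/y(\tau)$. Hence

$$
y(\tau)-\varepsilon\ge b_0[\tau/\{2y(\tau)\}]^\gamma.
$$

Either $\eta(\tau)\ge1/2$, or $y(\tau)<2\bar\varepsilon$ and then $\eta(\tau)\ge C^{-1}\tau^\gamma/\bar\varepsilon^{\gamma+1}$. By (4),

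$$
t_n\le C\{n^{-1/(a-1)}+\varphi_n\}.
$$

The first term is $o(r_n)$, and Theorem 2 applies.

For the lower bound, take $f=\bar\varepsilon+B|\theta|^\gamma$ on $[-\pi,\pi]$. The normalizing constant $B$ is bounded above and away from zero, uniformly in $\bar\varepsilon\le1/(4\pi)$. Condition b) holds with $\gamma/(\gamma+1)$. If $\bar\varepsilon>0$, then $|S_\tau|\le\tau/\bar\varepsilon$, so $\eta(\tau)\le C\tau^\gamma/\bar\varepsilon^{\gamma+1}$. Hence $t_n\ge C^{-1}\varphi_n$, which also holds trivially for $\bar\varepsilon=0$.

It remains to check that the alternatives of Theorem 3 belong to the class. With $S=[-b,b]$, we have

$$
f_\pm(\theta)=\bar\varepsilon+B\{(b\pm\theta)/2\}^\gamma\quad\text{on }S,\qquad |\theta-c_\pm|\le2|\theta|\quad\text{outside }S.
$$

So the power lower bound holds for $f_\pm$ with constant $2^{-\gamma}B$. For the second construction it holds with constant $B/2$. Theorem 3 now gives the claim.

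For the last assertion we need smooth alternatives. Take the cardioid density

$$
f=\bar\varepsilon+B(1-\cos\theta),\qquad B=\frac1{2\pi}-\bar\varepsilon\in\Big[\frac1{4\pi},\frac1{2\pi}\Big].
$$

It is convex on $[-\pi/2,\pi/2]$, and this arc has probability $1/2-2B>1/6\ge2\tau_0$. Its trough is therefore $(2\tau_0,1/2)$-regular.

In a model of the form (18), the second derivatives of the distribution function are bounded by a constant multiple of

$$
\sup|f'|+\sup|f_1'|+\frac{\sup|f_1-f|}{h}+\frac{\Delta}{h^2},\qquad h\asymp\Delta^{1/2}. \tag{20}
$$

They are continuous when $f$ and $f_1$ are smooth. The second construction keeps (20) bounded, and this settles the case $\varphi_n<r_n$.

Suppose that $\varphi_n\ge r_n$, that is, $\bar\varepsilon\ge n^{-16/75}$. Put $b=(\bar\varepsilon/n)^{2/13}$, so that

$$
\varphi_n=\bar\varepsilon b,\qquad b^2/\bar\varepsilon\le n^{-4/25}.
$$

Let $\psi$ be smooth, odd and supported in $[-1,1]$, with $\psi'(0)=1$. Fix $\iota>0$ with $\iota\sup|\psi''|\le1/(16\pi)$, and set

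$$
f_1(\theta)=f(\theta)+\iota b^2\psi(\theta/b).
$$

This is a density, bounded below by $\bar\varepsilon-Cb^2$. It is convex on $[-\pi/2,\pi/2]$, and $1/(16\pi)\le f_1''\le1/\pi$ on $[-\pi/3,\pi/3]$. It thus has a $(\tau_0,1/2)$-regular trough and satisfies the quadratic lower bound. Its minimum is at most $f_1(0)=\bar\varepsilon$.

Since $f_1'(-b)<0$ and $f_1'(0)=\iota b$, the minimizer $c_1$ of $f_1$ lies in $(-b,-\pi\iota b]$. Therefore, for large $n$,

$$
\alpha-H(q_1)=\int_{c_1}^0f_1+\iota b^3\int_0^1\psi\ \ge\ \pi\iota b(\bar\varepsilon-Cb^2)-Cb^3\ \ge\ \iota\varphi_n.
$$

The left side also tends to zero, so it equals $D(q,q_1)$.

We may take $\Delta=Cb^3$ and $X=Cb^5/\bar\varepsilon$ in (17), because $n\Delta^{1/2}X\le Cnb^{13/2}/\bar\varepsilon=C$. Finally, $\sup|f_1-f|/h=O(b^{1/2})$, so (20) is bounded. Inequality (19) completes the proof. □
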